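\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\newcommand{\Uo}{\mathcal U_\omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1:}\ }

\begin{document}

\title{Approximate tracking of phase evolutions by a localized heat source in a three-dimensional Caginalp system with thermal memory and double obstacle potential}
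\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a Caginalp phase field system with Green--Naghdi thermal memory and double obstacle potential in a smooth bounded domain of $\R^3$. The latent heat may depend on the phase and change sign, as long as it does not vanish on an interval. The initial phase is continuous and separated from the pure phases. The only control is a heat source of unrestricted size, supported in a fixed and arbitrarily small open set. We determine the closure in $C^0([0,T];L^2)$ of the set of phase evolutions. It consists of all continuous curves that start from the initial phase and stay between two explicit constants. While such a curve is being tracked, the final temperature and the final thermal displacement can be brought arbitrarily close in $L^2$ to any targets, and their histories can be brought close to any targets in measure. For the standard quadratic potential, the same sources work for the whole deep quench family of logarithmic potentials. The main tool is a Runge-type theorem for the Green--Naghdi operator, for which local unique continuation fails. It holds under a covering condition, which we show to be necessary away from the heat source.

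\medskip\noindent
{\bf Keywords:} phase field model, thermal memory, double obstacle potential, approximate controllability, tracking, Runge approximation, deep quench approximation

\medskip\noindent
{\bf AMS (MOS) Subject Classification:} 93B05, 35K86, 35B60, 49J20, 80A22
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$. We put $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$, $\Sigma:=\Gamma\times(0,T)$, and consider the state system
\begin{alignat}{2}
&\dt\vp-\Delta\vp+\xi=\theta_c^{-2}(\dt w-2\theta_c)\,F_2'(\vp),\quad \xi\in\partial F_1(\vp)\qquad&&\text{in }Q,\label{s1}\\
&\partial_{tt}w-\Delta(\alpha\dt w+\beta w)+F_2'(\vp)\,\dt\vp=u&&\text{in }Q,\label{s2}\\
&\dn\vp=\dn(\alpha\dt w+\beta w)=0&&\text{on }\Sigma,\label{s3}\\
&\vp(0)=\vp_0,\quad w(0)=w_0,\quad \dt w(0)=v_0&&\text{in }\Omega.\label{s4}
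\end{alignat}
Here $\vp$ is the order parameter, $\dt w$ the temperature, $w$ the thermal displacement, and $u$ a heat source. This variant of Caginalp's model \cite{Cag} was derived in \cite{CSS}. Its heat flux follows the type III law of Green and Naghdi \cite{GN}, and the coefficient $\beta>0$ accounts for the thermal memory. Our main interest is the obstacle case, in which $F_1=F_{1,0}$ is the indicator function of $[-1,1]$. We also consider its deep quench approximations
\[
F_{1,\gamma}(r):=\gamma\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big),\qquad |r|\le1,\quad 0<\gamma\le1,
\]
extended by $+\infty$ for $|r|>1$. The function $F_2'$ is the latent heat, and the standard choice is $F_2(r)=k(1-r^2)$ with $k>0$.

Colli, Gilardi, Signori and Sprekels \cite{CGSS} proved the existence of optimal controls, and derived first-order necessary conditions, for the problem of minimizing
\begin{align}
\mathcal J&:=\tfrac{k_1}2\|\vp-\vp_Q\|_{L^2(Q)}^2+\tfrac{k_2}2\|\vp(T)-\vp_\Omega\|_{L^2(\Omega)}^2+\tfrac{k_3}2\|w-w_Q\|_{L^2(Q)}^2\notag\\
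&\quad+\tfrac{k_4}2\|w(T)-w_\Omega\|_{L^2(\Omega)}^2+\tfrac{k_5}2\|\dt w-w_Q'\|_{L^2(Q)}^2\notag\\
&\quad+\tfrac{k_6}2\|\dt w(T)-w_\Omega'\|_{L^2(\Omega)}^2+\ell\,\|u\|_{L^2(Q)}^2\label{cost}
\end{align}
under pointwise bounds on $u$, with nonnegative weights $k_i$ and $\ell$. Such results do not tell how close one can get to the six targets. This is the question of the present paper:

\medskip\noindent
{\bf (TP)}\quad Which targets can be approached with sources $u\in\Uo:=C_c^\infty(\omega\times(0,T))$?

\medskip
There is one evident restriction. At a zero of $F_2'$ the temperature drops out of \eqref{s1}, so that such a zero acts as a barrier. With $Z:=\{r\in[-1,1]:F_2'(r)=0\}\cup\{-1,1\}$, let
\begin{gather}
r_-:=\max\{r\in Z:\ r\le\min\vp_0\},\qquad r_+:=\min\{r\in Z:\ r\ge\max\vp_0\},\label{rpm}\\
\K:=\{\psi\in C^0([0,T];L^2(\Omega)):\ \psi(0)=\vp_0,\ \ r_-\le\psi\le r_+\ \text{a.e. in }Q\}.\label{defK}
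\end{gather}
In the obstacle case, every phase evolution belongs to $\K$. Our main result, Theorem~\ref{main}, says that there is no other restriction. Its assumptions are listed in Section~2. In particular, $F_2$ must not be constant on any subinterval of $[-1,1]$, and $\vp_0$ must be continuous with $\max|\vp_0|<1$. Then, for every $\psi\in\K$ and all square integrable $w_\Omega,w_\Omega',w_Q,w_Q'$, there are sources $u_n\in\Uo$ whose states satisfy
\begin{alignat}{2}
&\vp_n\to\psi&&\text{in }C^0([0,T];L^2(\Omega)),\label{c1}\\
&w_n(T)\to w_\Omega,\quad\dt w_n(T)\to w_\Omega'\qquad&&\text{in }L^2(\Omega),\label{c2}\\
&w_n\to w_Q,\quad\dt w_n\to w_Q'&&\text{in measure on }Q.\label{c3}
\end{alignat}
For instance, if $F_2(r)=k(1-r^2)$ and $\vp_0$ changes sign, then every continuous curve of $[-1,1]$-valued patterns starting from $\vp_0$ can be followed, uniformly in time and in the whole container. For this $F_2$, one sequence of sources serves all $\gamma\in[0,1]$. We impose no bound on $u$ and no sign condition on the temperature.

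Controllability of the Caginalp system was studied in \cite{Bar,ABDK,GP}. These papers concern the final state, for Fourier's law, a constant latent heat and single-valued nonlinearities. With memory, already the linear heat equation is approximately controllable but in general not null controllable from a fixed region \cite{RR,GI,HP}. For the operator in \eqref{s2}, null controllability is recovered if the control region moves and sweeps the domain \cite{MRR,CRZ}. When $F_2$ is quadratic, the temperature enters \eqref{s1} as a multiplicative control. For such controls, applied directly, approximate controllability is known between one-dimensional states with matching sign changes \cite{CFK}, for states whose zero sets are hyperplanes in a box \cite{Kha}, and between states of the same sign \cite{DPU}. Tracking a whole trajectory is a stronger requirement than reaching a final state. It has been investigated for boundary values of the linear heat equation in \cite{BZ} and for finite-dimensional nonlinear systems in \cite{RT}. We know of no earlier global controllability result for \eqref{s1}--\eqref{s4}.

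The proof has two parts. First we show that a source in $\omega$ can generate essentially any temperature field outside a small exceptional set. We use the duality method of Lax and Malgrange \cite{Lax,Mal}; see \cite{Jon,EGP} for Runge approximation for the heat equation, and \cite{GH} for the use of Runge's theorem in control. That method rests on local unique continuation, which is false here. Indeed, the hyperplane $\{x_1=0\}$ is characteristic for
\[
P:=\partial_{tt}-\alpha\Delta\dt-\beta\Delta,
\]
so that $Pq=0$ has a smooth solution whose support is $\{x_1\ge0\}$ \cite[Thm.~8.6.7]{Hor}. Our substitute is that a solution which vanishes on a cylinder must be an \emph{entire function of time}. The exceptional set then has two pieces. One is a dense network of thin tubes, which the phase does not feel because it has small capacity (cf.\ \cite{RaT} for this principle). The other must contain almost every point of $\Omega$ for some time, however short. This recalls the sweeping condition of \cite{MRR,CRZ}, but our heat source does not move.

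In the second part we design a temperature field that steers the phase regardless of what happens on the exceptional set. We nearly fill $\Omega$ with small cells and rewrite them one at a time. To rewrite a cell, we carry small droplets of the two extreme phases into it and let diffusion mix them.

Section~2 collects the facts on the state system that we need. Section~3 contains the Runge theorem, Section~4 the construction of the temperature field, and Section~5 the main theorem and its consequence for \eqref{cost}.

We use the spaces $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\dn v=0\}$, and recall that $W\subset C^0(\overline\Omega)$. The norms of $H$ and $L^p(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_p$. The symbol $*$ denotes convolution in time over $(0,t)$, $e^{t\Delta}$ is the Neumann heat semigroup, and $\pr\OO$ is the projection of a set $\OO\subset Q$ onto $\Omega$.

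\section{Properties of the state system}

The following assumptions are in force in the rest of the paper.
\begin{itemize}
\item[{\bf(A1)}] $\alpha,\beta,\theta_c>0$.
\item[{\bf(A2)}] $F_2\in C^3(\R)$ has a Lipschitz continuous derivative and is not constant on any subinterval of $[-1,1]$ of positive length.
\item[{\bf(A3)}] $\vp_0\in V\cap C^0(\overline\Omega)$ with $\max|\vp_0|<1$, $\,w_0\in V$, and $v_0\in H$.
\item[{\bf(A4)}] $F_1=F_{1,\gamma}$ with $\gamma\in\G$. Here $\G:=[0,1]$ if $F_2'$ has no zero in $(-1,1)\setminus\{0\}$, and $\G:=\{0\}$ otherwise.
\end{itemize}
We quote the well-posedness result from \cite[Thms.~2.1, 2.4 and 3.1]{CGSS}; see also \cite{CSS}.

\begin{theorem}\label{wp}
For every $u\in L^2(Q)$, the system \eqref{s1}--\eqref{s4} has a unique weak solution with $\xi\in L^2(Q)$ and
\begin{align*}
&\vp\in H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad|\vp|\le1,\\
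&w\in H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap H^1(0,T;V).
\end{align*}
If $u=0$ and $\vp_0,w_0,v_0\in W$, then
\begin{equation}\label{strong}
\|\vp\|_{W^{1,\infty}(0,T;H)}+\|w\|_{H^2(0,T;H)}+\|\dt w\|_{L^\infty(Q)}\le C,
\end{equation}
where $C$ depends on the data but not on $\gamma$.
\end{theorem}

\begin{proposition}\label{barrier}
For every $u\in L^2(Q)$ we have $\vp\in\K$.
\end{proposition}

\begin{proof}
We prove that $\vp\le r_+$, the lower bound being symmetric. We may assume that $r_+<1$. Then $F_2'(r_+)=0$, and $r_+=0$ if $\gamma>0$. Hence $\xi\ge0$ where $\vp>r_+$. Testing \eqref{s1} by $v:=(\vp-r_+)^+$ and using $\dt w\in L^\infty(0,T;H)$ and Ehrling's lemma, we obtain
\[
\tfrac12\tfrac{d}{dt}\|v\|^2+\|\nabla v\|^2\le C(1+\|\dt w\|)\,\|v\|_4^2\le\|\nabla v\|^2+C\|v\|^2 .
\]
Since $v(0)=0$, Gronwall's lemma gives $v=0$.
\end{proof}

Next, we separate the effect of the source from that of the latent heat. Put $\kappa:=\beta/\alpha$. In terms of $m:=\dt z+\kappa z$, the equation $Pz=f$ with the boundary condition in \eqref{s3} reads
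\begin{equation}\label{lin}
\dt(z,m)=A(z,m)+(0,f),\qquad A(z,m):=(m-\kappa z,\ \alpha\Delta m+\kappa m-\kappa^2z).
\end{equation}
The operator $A$, with domain $H\times W$, is a bounded perturbation of $(z,m)\mapsto(0,\alpha\Delta m)$. Thus $A$ and $A^*$ generate analytic semigroups on $H\times H$. Solutions of $Pz=f$ are understood as mild solutions of \eqref{lin}. For $f\in L^2(Q)$ and $z(0),\dt z(0)\in H$, they belong to $C^1([0,T];H)$.

For $e\in H^1(0,T;H)$, let $\LL e$ be the solution $R$ of $PR=-\dt e$ with $R(0)=0$ and $\dt R(0)=-e(0)$. By linearity, the solution of the state system satisfies
\begin{equation}\label{split}
w=z+\LL(F_2(\vp)),\quad\text{where}\quad Pz=u,\quad z(0)=w_0,\quad\dt z(0)=v_0+F_2(\vp_0).
\end{equation}
We call $z$ the \emph{linear part} of $w$. It does not depend on $\gamma$.

\begin{lemma}\label{latent}
For $p\in\{2,4\}$, $e\in H^1(0,T;H)\cap L^p(Q)$ and $t\in(0,T]$, we have
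$\|\dt\LL e\|_{L^p(Q_t)}\le C\|e\|_{L^p(Q_t)}$, with $C$ independent of $e$ and $t$.
\end{lemma}

\begin{proof}
Let $R:=\LL e$ and $M:=R+\kappa\,(1*R)$. Integration of \eqref{lin} in time gives
\[
\dt M-\alpha\Delta M=\kappa R-e,\qquad\dn M=0,\qquad M(0)=0,\qquad R=M-\kappa\exp(-\kappa\,\cdot)*M .
\]
In particular, $M\in C^0([0,T];V)$. Since $e^{t\Delta}$ is a contraction on $L^p(\Omega)$, Gronwall's lemma yields $\|M(t)\|_p+\|R(t)\|_p\le C\|e\|_{L^p(Q_t)}$. Maximal $L^p$-regularity \cite[Ch.~IV, \S9]{LSU} then bounds $\dt M$ in $L^p(Q_t)$ by the same quantity, and $\dt R=\dt M-\kappa R$.
\end{proof}

\section{Runge approximation in the presence of thermal memory}

After a reversal of time, the system adjoint to \eqref{lin} is $\dt(\pi,q)=A^*(\pi,q)+(f_1,f_2)$, that is,
\begin{equation}\label{adj}
\dt\pi+\kappa\pi+\kappa^2q=f_1,\qquad\dt q-\alpha\Delta q-\kappa q-\pi=f_2,\qquad\dn q=0 .
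\end{equation}
In this section, $f_1,f_2\in L^2(Q)$, and $(\pi,q)\in C^0([0,T];H\times H)$ is a mild solution of \eqref{adj}. By parabolic regularity, $q(t)\in W$ for almost every $t$. The identity
\begin{equation}\label{fact}
P=(\dt+\kappa)(\dt-\alpha\Delta-\kappa)+\kappa^2
\end{equation}
shows that $Pq=0$ in every open set where $f_1=f_2=0$.

The next lemma replaces unique continuation. Its last step is the classical argument behind the cross theorem of Bernstein and Siciak \cite{Sic}.

\begin{lemma}\label{entire}
Let $U\subset\Omega$ be open and connected, $\omega'\subset U$ an open ball, and $I\subset(0,T)$ an open interval. If $f_1=f_2=0$ in $U\times I$ and $q=0$ in $\omega'\times I$, then $q$ coincides a.e.\ in $U\times I$ with an entire function of $t\in\mathbb C$ with values in the Fr\'echet space $C^0(U)$.
\end{lemma}

\begin{proof}
After a translation in time, $I=(0,s)$. Let $I'$ be a nondegenerate compact subinterval of $I$. By the identity theorem, it suffices to prove the assertion on $U\times I'$. We split $(\pi,q)$ into the free solution $e^{tA^*}(\pi,q)(0)$ and the solution $(\pi^0,q^0)$ of \eqref{adj} with zero initial values.

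\step{First step}
Let $(e_j)$ be an orthonormal basis of Neumann eigenfunctions, $-\Delta e_j=\mu_je_j$, and let $\pi_j,q_j$ be the coefficients of $\pi(0),q(0)$. On the $j$th mode, the eigenvalues of $A^*$ are the roots $\lambda_j^\pm$ of $\lambda^2+\alpha\mu_j\lambda+\beta\mu_j=0$. For $j\ge j_0$ they are real and distinct, with $\lambda_j^+\to-\kappa$ and $\lambda_j^-\le-\alpha\mu_j/2$. The $j$th coefficient of the second component of the free solution is then $c_j^+\exp(\lambda_j^+t)+c_j^-\exp(\lambda_j^-t)$, where
\[
c_j^+=\frac{\pi_j+(\kappa+\lambda_j^+)q_j}{\lambda_j^+-\lambda_j^-},\qquad c_j^-=q_j-c_j^+ .
\]
The sequences $(\mu_jc_j^+)$ and $(c_j^-)$ are square summable. Hence
\[
q=q^++q^-+q^0,\qquad q^-:=\sum_{j\ge j_0}c_j^-\exp(\lambda_j^-t)\,e_j,
\]
where $q^+$, which also contains the modes $j<j_0$, is an entire function of $t$ with values in $W$.

\step{Second step}
We show that $x\mapsto(q^-+q^0)(x,\cdot)$ is real analytic from $U$ into $L^2(I')$. The series
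$\sum_{j\ge j_0}c_j^-\exp(\lambda_j^-t)\cosh(\sqrt{\mu_j}\,y)\,e_j(x)$
defines a harmonic function of $(x,y)\in\Omega\times\R$ with values in $L^2(I')$. It equals $q^-$ for $y=0$, so $q^-$ is analytic.

In $U\times I$ we can eliminate $\pi^0$ and find
\[
\dt q^0-\alpha\Delta q^0=\kappa q^0-\kappa^2\exp(-\kappa\,\cdot)*q^0,\qquad q^0(0)=0 .
\]
Testing by $\zeta^2q^0$, where $\zeta$ is a spatial cutoff, gives
\[
\|\nabla q^0\|_{L^2(B_r\times I)}\le\frac{C}{r'-r}\,\|q^0\|_{L^2(B_{r'}\times I)}
\]
for concentric balls $B_r\subset B_{r'}\Subset U$ with $r<r'\le1$. The spatial derivatives of the spatial mollifications of $q^0$ solve the same problem. Iterating over $k$ shells of width $r/k$, we bound the spatial derivatives of order $k$ in $L^2(B_r\times I)$ by $(Ck/r)^k\|q^0\|_{L^2(B_{2r}\times I)}$, whenever $B_{2r}\Subset U$ and $2r\le1$. Thus $q^0$ is analytic too.

\step{Third step}
Let $L_k$ be the orthonormal Legendre polynomials of $I'$, and set
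\[
g_k(x):=\int_{I'}(q^-+q^0)(x,t)\,L_k(t)\,dt .
\]
By the second step, every point of $U$ has a complex neighborhood on which all $g_k$ are holomorphic and uniformly bounded. Let $U_1$ be the open set of those points of $U$ that have a real neighborhood on which $|g_k|^{1/k}\to0$ uniformly. In $\omega'$ we have $q^-+q^0=-q^+$, and $L_k$ is orthogonal to the Taylor polynomial of degree $k-1$ of this entire function. Hence $\omega'\subset U_1$.

Let $x_*\in U\cap\overline{U_1}$. Choose $r>0$ such that the $g_k$ are holomorphic and uniformly bounded on the complex ball of radius $4r$ about $x_*$, and choose $x_1\in U_1$ with $|x_1-x_*|<r$. For real unit vectors $\mathbf e$, the functions $\zeta\mapsto g_k(x_1+\zeta\mathbf e)$ are uniformly bounded for $|\zeta|<3r$. On a real segment independent of $\mathbf e$, they decay faster than any exponential in $k$. By the two-constants theorem the same holds for $|\zeta|\le2r$, uniformly in $\mathbf e$. Therefore $x_*\in U_1$, and $U_1=U$ by connectedness.

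The polynomials $L_k$ grow at most exponentially in $k$ on bounded subsets of $\mathbb C$. So $q^++\sum_kg_k(x)L_k(t)$ converges locally uniformly on $U\times\mathbb C$, and this is the required function.
\end{proof}

\begin{proposition}\label{ucp}
Let $N$ be an open, connected and dense subset of $\Omega$, and let $\OO\subset Q$ be open with $|\Omega\setminus\pr\OO|=0$. If $f_1=f_2=0$ in $\OO\cup(N\times(0,T))$ and $q=0$ in $\omega\times(0,T)$, then $q=0$ in $Q$.
\end{proposition}

\begin{proof}
Fix a ball $\omega'\subset N\cap\omega$. Let $B\times I\subset\OO$, with an open ball $B$ and an open interval $I$. The set $N\cup B$ is connected because $N$ is dense. Lemma~\ref{entire} provides entire functions $q_N$ and $q_B$ of $t$ that coincide with $q$ in $N\times(0,T)$ and in $(N\cup B)\times I$, respectively. They agree on $N\times I$, hence on $N\times\mathbb C$. Thus $q(t)=q_B(t)$ in $N$ for almost every $t\in(0,T)$. Both functions are continuous in $x$, and $N$ is dense, so that $q=q_B$ a.e.\ in $B\times(0,T)$.

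Now $Pq_B$ is an entire function of $t$ with values in $\mathcal D'(B)$, and it vanishes for $t\in I$. Hence $Pq=0$ in $B\times(0,T)$, and therefore in $\pr\OO\times(0,T)$. By \eqref{fact}, the function $\pi^\sharp:=\pi+f_2=\dt q-\alpha\Delta q-\kappa q\in L^2(Q)$ satisfies $\dt\pi^\sharp+\kappa\pi^\sharp+\kappa^2q=0$ there. This equation contains no spatial derivative and $\pr\OO$ has full measure, so it holds in $L^2(0,T;H)$. We conclude that $(\pi^\sharp,q)(t)=e^{tA^*}(Y_1,Y_2)$ for some $Y_1,Y_2\in H$.

By analyticity of the semigroup, the second component of $e^{tA^*}(Y_1,Y_2)$ vanishes in $\omega$ for all $t>0$. Taking the Laplace transform, we find for large $\operatorname{Re}\lambda$ that
\begin{equation}\label{lap}
(\mu(\lambda)-\Delta)^{-1}\big(Y_1+(\lambda+\kappa)Y_2\big)=0\quad\text{in }\omega,\qquad\mu(\lambda):=\frac{\lambda^2}{\alpha\lambda+\beta}.
\end{equation}
The left-hand side is holomorphic outside the closed countable set $\{-\kappa\}\cup\{\lambda_j^\pm\}_j$, so \eqref{lap} holds for all $\lambda$ outside this set. Every $\mu>0$ equals $\mu(\lambda)$ for two distinct real numbers $\lambda$. Hence $(\mu-\Delta)^{-1}Y_i=0$ in $\omega$ for $i=1,2$ and all $\mu>0$. By analytic continuation in $\mu$ and by taking residues, the projection of $Y_i$ onto each eigenspace vanishes in $\omega$. Eigenfunctions are analytic in $\Omega$, whence $Y_1=Y_2=0$.
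\end{proof}

A \emph{cutoff sequence} is a sequence $\chi_n\in V$ such that $0\le\chi_n\le1$ and $\chi_n\to1$ in $V$.

\begin{theorem}\label{runge}
Let $\OO\subset Q$ be open with $|\Omega\setminus\pr\OO|=0$. Let $\bar z\in H^1(0,T;H)$ with $\bar z(0)=0$, and let $\bar v\in H$. Then there are a cutoff sequence $(\chi_n)$ and sources $u_n\in\Uo$ such that the solutions of $Pz_n=u_n$, $z_n(0)=\dt z_n(0)=0$, satisfy
\begin{alignat}{2}
&\chi_n(z_n-\bar z)\to0,\quad\chi_n\,\dt(z_n-\bar z)\to0\qquad&&\text{in }L^2(Q\setminus\OO),\label{r1}\\
&z_n(T)\to\bar z(T),\quad\dt z_n(T)\to\bar v&&\text{in }H.\label{r2}
\end{alignat}
\end{theorem}

\begin{proof}
By density, we may assume that $\bar z\in C^2([0,T];W)$, $\dt\bar z(0)=0$ and $\dt\bar z(T)=\bar v$. Then $\bar z$ is the solution generated by the distributed source $P\bar z\in L^2(Q)$.

Let $\eps>0$. Join a fixed point of $\Omega$ to the points of a dense sequence by polygonal arcs in $\Omega$, and let $d_j$ be the distance to the $j$th arc. For small $\rho>0$, the function
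\[
\phi_j:=\min\big\{1,\ (\ln(\rho/d_j))^+/\ln(1/\rho)\big\}
\]
equals $1$ on the connected open set $N_j:=\{d_j<\rho^2\}\subset\Omega$. In three dimensions we have $|\{d_j<r\}|\le C_jr^2$ for $r\le1$, and therefore $\|\phi_j\|_V^2\le C_j'/\ln(1/\rho)$. Choose $\rho=\rho_j$ such that $\|\phi_j\|_V\le2^{-j}\eps$. Then $N:=\bigcup_{j\ge1}N_j$ is open, connected and dense. The function $\chi:=(1-\sum_j\phi_j)^+$ vanishes on $N$ and satisfies $\|1-\chi\|_V\le\eps$.

Put $E:=Q\setminus(\OO\cup(N\times(0,T)))$. For $u\in L^2(Q)$, let $(z,m)$ solve \eqref{lin} with $f=u$ and zero initial values, and set
\[
\mathcal Tu:=\big(z|_E,\,m|_E,\,z(T),\,m(T)\big)\in L^2(E)\times L^2(E)\times H\times H .
\]
It suffices to show that $\mathcal T(\Uo)$ is dense in $\mathcal T(L^2(Q))$. Let $G=(G_1,G_2,Y_1,Y_2)$ be orthogonal to $\mathcal T(\Uo)$. Extend $G_1,G_2$ by zero to $Q$, and solve \eqref{adj} with $f_i(t):=G_i(T-t)$ and the initial value $(Y_1,Y_2)$. By Duhamel's formula,
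\[
(G,\mathcal Tu)=\int_Qq(x,T-t)\,u(x,t)\,dx\,dt\qquad\text{for all }u\in L^2(Q).
\]
Hence $q=0$ in $\omega\times(0,T)$. Proposition~\ref{ucp}, applied to the reflection of $\OO$ in time, gives $q=0$. Thus $G$ is orthogonal to all of $\mathcal T(L^2(Q))$.
\end{proof}

Because of the memory, the covering condition cannot be omitted away from $\omega$.

\begin{proposition}\label{sharp}
Let $\OO\subset Q$ be open with $|\Omega\setminus(\overline\omega\cup\pr\OO)|>0$. Then the conclusion of Theorem~\ref{runge} fails for $\bar v=0$ and some $\bar z\in C_c^\infty(0,T)$ independent of $x$.
\end{proposition}

\begin{proof}
Choose $s>0$ such that $D:=\{x\in\Omega\setminus\pr\OO:\operatorname{dist}(x,\omega\cup\Gamma)>s\}$ has positive measure. Let $(z,m)$ solve \eqref{lin} with $f\in\Uo$ and zero initial values, and put $d:=\|z(T)\|+\|\dt z(T)\|$. The function $\widehat m(\lambda):=\int_0^Te^{-\lambda t}m(t)\,dt$ is entire with values in $W$. Outside $\omega$ we have $\partial_{tt}z=\alpha\Delta m$. Integration by parts in time therefore gives
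\[
\|(\Delta-\mu(\lambda))\,\widehat m(\lambda)\|_{L^2(\Omega\setminus\omega)}\le Cd\qquad\text{for }|\lambda+\kappa|=1 .
\]
By the mean value formula for the Helmholtz equation, the average of $\widehat m(\lambda)$ over $\partial B(x,s)$ equals $S(\lambda)\,\widehat m(\lambda)(x)$, up to an error bounded by $Cd$ in $L^2(D)$. Here $S:=\sinh(s\sqrt\mu)/(s\sqrt\mu)$. The average is entire in $\lambda$, so integration over the circle yields
\begin{equation}\label{mv}
\Big\|\int_0^T\sigma(t)\,m(t)\,dt\Big\|_{L^2(D)}\le Cd,\qquad\sigma(t):=\oint_{|\lambda+\kappa|=1}S(\lambda)\,e^{-\lambda t}\,d\lambda .
\end{equation}
Since $S$ has an essential singularity at $-\kappa$, the entire function $\kappa\sigma-\sigma'$ is not identically zero. Hence there is $\bar z\in C_c^\infty(0,T)$ with $c:=\int_0^T\sigma\,(\bar z'+\kappa\bar z)\,dt\ne0$. For this $\bar z$, \eqref{r1} would give $\chi_n\int_0^T\sigma m_n\,dt\to c$ in $L^2(D)$, whereas \eqref{r2} and \eqref{mv} would give the limit $0$.
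\end{proof}

\section{Steering the phase variable}

In this section we fix a function $z_Q'\in C^0(\overline Q)$. For a sequence $(u_n)$ in $\Uo$, let $(\vp_n,w_n,\xi_n)$ be the states and $z_n$ the linear parts from \eqref{split}. Then
\begin{gather}
\dt\vp_n-\Delta\vp_n+\xi_n=(a_n+b_n)F_2'(\vp_n),\label{red}\\
a_n:=\theta_c^{-2}(\dt z_n-z_Q'),\qquad b_n:=\theta_c^{-2}\big(z_Q'+\dt\LL(F_2(\vp_n))-2\theta_c\big).\notag
\end{gather}
Since $|\vp_n|\le1$, Lemma~\ref{latent} bounds $b_n$ in $L^4(Q)$ by a constant that depends neither on the sources nor on $\gamma$.

We say that $(u_n)$ \emph{realizes} a function $a$ on a set $E\subset Q$ if $\chi_n(a_n-a)\to0$ in $L^2(E)$ for some cutoff sequence. We write $\vp_n\succeq y$ on $D\times I$ if
\[
\lim_{n\to\infty}\ \sup_{\gamma\in\G}\ \sup_{t\in I}\ \|(y(t)-\vp_n(t))^+\|_{L^2(D)}=0 .
\]
The same symbol is used at a single time, and $\preceq$ is defined symmetrically.

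\begin{lemma}\label{comp}
For $\delta>0$ and $c^*\in(0,1)$ there is $\tau_0>0$, independent of $(u_n)$, with the following property. Let $I=[s,s']\subset[0,T]$ have length at most $\tau_0$. Let $y\in C^0(I;H)$ satisfy $y\le c^*$ and belong to $H^1(I';H)\cap L^2(I';W)$ for all compact intervals $I'\subset(s,s']$. Put $E:=\{y>-1\}$. Assume that $(u_n)$ realizes some $a\in L^\infty(E)$ on $E$, and that
\begin{equation}\label{sub}
\dt y-\Delta y\le\min_{0\le r\le\delta}a\,F_2'(y-r)\qquad\text{a.e. in }E .
\end{equation}
If $\vp_n(s)\succeq y(s)$ on $\Omega$, then $\vp_n\succeq y-\delta$ on $\Omega\times I$.
\end{lemma}

\begin{proof}
Put $f_n:=|b_n|\max_{[-1,1]}|F_2'|+F_{1,1}'(c^*)$ and $\eta_n(t):=\int_s^te^{(t-t')\Delta}f_n(t')\,dt'$. The norm of $e^{t\Delta}:L^4(\Omega)\to L^\infty(\Omega)$ is at most $Ct^{-3/8}$ for $t\le T$. By H\"older's inequality, $0\le\eta_n\le C\tau_0^{3/8}\|f_n\|_{L^4(Q)}$. We fix $\tau_0$ so small that $\eta_n\le\delta$.

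Let $v:=y-\eta_n-\vp_n$. Then $v^+\le2$. The set $\{v>0\}$ is contained in $E$, and on it $\vp_n<c^*$, whence $\xi_n\le F_{1,1}'(c^*)$. By \eqref{red} and \eqref{sub}, we have on this set
\[
\dt v-\Delta v\le a\,F_2'(y-\eta_n)-a_nF_2'(\vp_n)\le Cv+C|a_n-a|,
\]
where $C$ now depends on $a$, but not on $n$ or $\gamma$. We multiply by $\chi_n^2v^+\in V$ and use
\[
\int_\Omega\nabla v\cdot\nabla(\chi_n^2v^+)\ge-\int_\Omega|v^+|^2|\nabla\chi_n|^2\ge-4\|\nabla\chi_n\|^2 .
\]
Gronwall's lemma yields
\[
\sup_{t\in I}\|\chi_nv^+(t)\|^2\le C\Big(\|v^+(s)\|^2+\|\nabla\chi_n\|^2+\|\chi_n(a_n-a)\|_{L^2(E)}^2\Big).
\]
The right-hand side tends to zero uniformly in $\gamma$. The assertion follows from the inequality $(y-\delta-\vp_n)^+\le\chi_nv^++2(1-\chi_n)$.
\end{proof}

Note that nothing is required of $a_n$ outside $E$. Replacing $\vp_n$ by $-\vp_n$ and $F_2(r)$ by $F_2(-r)$ gives the corresponding lemma for upper bounds.

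Suppose now that $r_-<r_+$, and let $0<\eps<r_+-r_-$. There are levels $-1<d_+<h_+<r_+$ with
\begin{equation}\label{lev}
d_+<\max\vp_0,\qquad h_+>r_+-\eps,\qquad F_2'\ne0\ \text{ on }[d_+,h_+].
\end{equation}
Indeed, if $\max\vp_0<r_+$, then $F_2'$ has no zero in $[\max\vp_0,r_+)$, and we take $d_+$ slightly below $\max\vp_0$. If $\max\vp_0=r_+$, then {\bf(A2)} provides a suitable interval inside $(r_+-\eps,r_+)$. In the same way we find $r_-<h_-<d_-<1$ with $d_->\min\vp_0$, $h_-<r_-+\eps$ and $F_2'\ne0$ on $[h_-,d_-]$. Fix $\delta\in(0,\eps)$ so small that the intervals
\[
Y_+:=[d_+-2\delta,\,h_++2\delta],\qquad Y_-:=[h_--2\delta,\,d_-+2\delta]
\]
lie in $(-1,1)$ and contain no zero of $F_2'$. Choose $c^*<1$ such that $[-c^*,c^*]$ contains $Y_\pm$ and the range of $\vp_0$. Let $\tau_0$ be as in Lemma~\ref{comp}, for both lower and upper bounds.

The next lemma carries droplets from two reservoirs $S^\pm$ to prescribed places.

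\begin{lemma}\label{drop}
Let $U\subset\Omega$ be open and connected, and let $S^+,S^-\subset U$ be disjoint closed balls. Let $B_1,\dots,B_k\subset U$ be pairwise disjoint closed balls, each marked with a sign. Let $I=[s,s+\tau]\subset[0,T]$ with $0<\tau\le\tau_0$, and put
\[
E:=\big((S^+\cup S^-)\times I\big)\cup\big(U\times[s+\tau/2,\,s+\tau]\big).
\]
Then there is $a\in L^\infty(E)$ with the following property. If $(u_n)$ realizes $a$ on $E$, and if $\vp_n(s)\succeq d_+$ on $S^+$ and $\vp_n(s)\preceq d_-$ on $S^-$, then $\vp_n(s+\tau)\succeq h_+$ on the balls marked $+$ and $\vp_n(s+\tau)\preceq h_-$ on the balls marked $-$.
\end{lemma}

\begin{proof}
The $k$-tuples of distinct points of $U$ form a connected open set, since they arise from $U^k$ by removing finitely many subspaces of codimension three. Hence there are smooth curves $X_i:I\to U$ and smooth radii $\rho_i:I\to(0,\infty)$ such that the closed balls $\overline B(X_i(t),\rho_i(t))$ are pairwise disjoint subsets of $U$ and behave as follows. They are very small and rest in the interior of $S^+$ or $S^-$, according to the sign of $B_i$, until time $s+\tau/2$. Then they travel to the centers of the $B_i$. Finally they grow, and they coincide with the $B_i$ at time $s+\tau$. By compactness, the inclusions and the disjointness persist when all radii are increased by some $\varsigma>0$.

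Consider a ball marked $+$ and drop the index. Put
\[
\zeta(x,t):=\frac{(\rho(t)+\varsigma)^2-|x-X(t)|^2}{(\rho(t)+\varsigma)^2-\rho(t)^2}.
\]
We call $\{\zeta\ge1\}$ the core and $\{0<\zeta<1\}$ the shell. Let $c$ be the affine function with $c(s)=d_+-\delta$ and $c(s+\tau)=h_++\delta$. Let $\Phi$ be smooth, with $\Phi(r)=r$ on $[0,1]$ and $1\le\Phi\le1+\delta/2$ on $[1,\infty)$. For an integer $p\ge3$, set
\[
y:=-1+(1+c)\,\Phi\big((\zeta^+)^p\big).
\]
In the shell we have
\[
\dt y-\Delta y=\zeta^{p-2}\Big(c'\zeta^2+(1+c)\,p\,\zeta\,(\dt\zeta-\Delta\zeta)-(1+c)\,p\,(p-1)|\nabla\zeta|^2\Big).
\]
There $|\nabla\zeta|$ and $1+c$ are bounded away from zero, so this is nonpositive once $p$ is large. In the core, $c\le y\le c+\delta$, and thus $y-r\in Y_+$ for $0\le r\le\delta$. Therefore \eqref{sub} holds if $a$ is zero in the shell and equals, in the core, a constant of sufficiently large modulus that has the sign of $F_2'$ on $Y_+$.

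Moreover, $y(s)\le d_+$, and $y(s)=-1$ outside $S^+$. Lemma~\ref{comp} gives $\vp_n(s+\tau)\succeq y(s+\tau)-\delta$, and this function is at least $h_+$ on the target ball. The balls marked $-$ are treated symmetrically. The sets on which $a$ has been prescribed are disjoint subsets of $E$, and we put $a:=0$ on the rest of $E$.
\end{proof}

\begin{proposition}\label{core}
Let $\psi\in\K\cap C^0(\overline Q)$, $z_Q,z_Q'\in L^2(Q)$ and $z_\Omega,z_\Omega'\in H$. Then there are $u_n\in\Uo$ such that $\vp_n\to\psi$ in $C^0([0,T];H)$, uniformly in $\gamma\in\G$, and
\[
z_n(T)\to z_\Omega,\ \ \dt z_n(T)\to z_\Omega'\ \text{ in }H,\qquad z_n\to z_Q,\ \ \dt z_n\to z_Q'\ \text{ in measure on }Q .
\]
\end{proposition}

\begin{proof}
All these convergences are metrizable. We may therefore assume that $z_Q,z_Q'\in C^0(\overline Q)$, and it suffices to achieve them up to errors that tend to zero with $\eps$. Assume first that $r_-<r_+$, and choose $d_\pm,h_\pm,\delta,c^*,\tau_0$ as above.

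\step{First step}
We fix the geometry. Choose four pairwise disjoint closed balls $S_0^\pm,S_1^\pm\subset\Omega$ of total measure less than $\eps/2$, such that $\vp_0\ge d_+$ on $S_0^+$ and $\vp_0\le d_-$ on $S_0^-$. By Vitali's covering theorem, there are pairwise disjoint closed balls $C_0,\dots,C_{J-1}\subset\Omega$, with $J\ge3$ and centers $x_i$, which avoid these four balls and have the following properties. Each $C_i$ has measure less than $\eps$, each $\psi(\cdot,t)$ oscillates by at most $\eps/2$ on $C_i$, and $|\Omega\setminus\bigcup_iC_i'|<\eps$ for suitable smaller concentric balls $C_i'$. We call the $C_i$ cells. Pick $\zeta_i\in C^\infty(\overline\Omega)$ with $0\le\zeta_i\le2$, $\zeta_i=0$ on $C_i'$ and $\zeta_i=2$ outside $C_i$, and put $\Lambda:=\max_i\|\Delta\zeta_i\|_\infty$.

Let $\tau:=T/K$, $t_j:=j\tau$ and $I_j:=[t_j,t_{j+1}]$. We take the integer $K$ so large that $\tau_1:=J\tau$ satisfies $\tau_1\le\min\{\tau_0,\eps,T/2,\delta/\Lambda\}$ and, whenever $0\le t'-t\le\tau_1$,
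\begin{gather*}
\operatorname{osc}_{C_i\times[t,t']}\psi\le\eps,\qquad\|e^{(t'-t)\Delta}\vp_0-\vp_0\|_\infty\le\eps,\\
\|z_Q(t')-z_Q(t)\|_\infty+\tau_1\|z_Q'\|_{L^\infty(Q)}\le\eps .
\end{gather*}
From now on, the indices of $C_j,C_j',x_j,\zeta_j$ are read modulo $J$, and those of $S_j^\pm$ modulo $2$. For $0\le j<K$, put
\[
U_j:=\Omega\setminus\bigcup_{i\not\equiv j}C_i,\qquad\OO_j:=\big(U_j\setminus(S_j^+\cup S_j^-)\big)\times(t_j,t_j+\tau/2),\qquad\OO:=\bigcup_j\OO_j .
\]
Each $U_j$ is open and connected. The projections of any $J$ consecutive sets $\OO_j$ cover $\Omega$.

\step{Second step}
We choose the pattern to be written into $C_j$ during $I_j$. Let
\[
\nu_j:=\frac{\psi(x_j,t_j)-r_-}{r_+-r_-}\in[0,1].
\]
Slice $C_j$ into alternating thin slabs with the volume fractions $\nu_j$ and $1-\nu_j$. Fill the slabs, up to a small measure, with finitely many pairwise disjoint closed balls, marked $+$ and $-$, respectively. Let $B_j^\pm$ be the union of the balls of each sign. As the construction is refined, $\one_{B_j^+}$ and $\one_{B_j^-}$ converge weakly in $H$ to $\nu_j\one_{C_j}$ and $(1-\nu_j)\one_{C_j}$.

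The operator $e^{\tau\Delta}:H\to C^0(\overline\Omega)$ is compact, and $e^{t\Delta}$ contracts the maximum norm. Moreover, $e^{t\Delta}\one_{C_j}\ge e^{t\Delta}(1-\zeta_j/2)\ge1-\Lambda t/2$ on $C_j'$. Hence a sufficiently fine pattern satisfies
\begin{equation}\label{mix}
e^{t\Delta}\one_{B_j^+}\ge\nu_j-2\eps,\qquad e^{t\Delta}\one_{B_j^-}\ge1-\nu_j-2\eps\qquad\text{on }C_j',\quad\tau\le t\le\tau_1 .
\end{equation}

\step{Third step}
We define $a\in L^2(Q)$ and the sources. On $(\Omega\setminus U_j)\times I_j$ we put $a:=0$. On $(U_j\times I_j)\setminus\OO_j$ we take the function given by Lemma~\ref{drop} for $U=U_j$, $I=I_j$ and the reservoirs $S_j^\pm$. The target balls are those of the pattern in $C_j$, together with $S_{j+1}^+$, marked $+$, and $S_{j+1}^-$, marked $-$.

The values of $a$ on $\OO$ are still free. We use them to adjust
\[
\bar z:=w_0+1*(z_Q'+\theta_c^2a).
\]
For $j=0,\dots,K-J-1$ in turn, we choose $a$ on $\OO_j$, independent of time, such that $\bar z(t_{j+1})=z_Q(t_{j+1})$ on $C_j$. The projections of the last $J$ sets $\OO_j$ cover $\Omega$, so we can choose $a$ on them such that $\bar z(T)=z_\Omega$.

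Let $z^{\rm in}\in C^1([0,T];H)$ be the linear part for $u=0$. We apply Theorem~\ref{runge} to $\bar z-z^{\rm in}$ and $z_\Omega'-\dt z^{\rm in}(T)$. This gives sources $u_n\in\Uo$ which realize $a$ on $Q\setminus\OO$ and whose linear parts satisfy $z_n(T)\to z_\Omega$ and $\dt z_n(T)\to z_\Omega'$ in $H$. Also, $z_n\to\bar z$ and $\dt z_n\to\dt\bar z$ in measure on $Q\setminus\OO$.

On the sets $C_j\times[t_{j+1},t_{j+m}]$ with $m=J$ and $j<K-J$, we have $\dt\bar z=z_Q'$ and $|\bar z-z_Q|\le\eps$. These sets do not meet $\OO$, and they cover $Q$ up to a set of measure at most $2\eps(T+|\Omega|)$. This settles the assertions on $z_n$.

\step{Fourth step}
We estimate the phase. By Lemma~\ref{drop} and induction on $j$, we have $\vp_n(t_j)\succeq d_+$ on $S_j^+$ and $\vp_n(t_j)\preceq d_-$ on $S_j^-$ for all $j$, as well as
\begin{equation}\label{written}
\vp_n(t_{j+1})\succeq h_+\ \text{ on }B_j^+,\qquad\vp_n(t_{j+1})\preceq h_-\ \text{ on }B_j^- .
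\end{equation}

Let $I=[s,s']$ be an interval during which the cell $C_i$ is not being rewritten. Then $s'-s\le\tau_1$, and $(u_n)$ realizes $0$ on $C_i\times I$. Suppose that $\vp_n(s)\succeq f$ on $\Omega$ for some $f\in L^\infty(\Omega)$ with $f\le c^*$. The function $y:=e^{(t-s)\Delta}f-\zeta_i-\Lambda(t-s)$ satisfies $\dt y-\Delta y\le0$, and $y<-1$ outside $C_i$. By Lemma~\ref{comp},
\begin{equation}\label{hold}
\vp_n\succeq e^{(t-s)\Delta}f-2\delta\qquad\text{on }C_i'\times I .
\end{equation}
With $s=0$ and $f=\vp_0$, this gives $\vp_n\succeq\psi-4\eps$ on $C_i'\times[0,t_i]$ for $0\le i<J$. By \eqref{written} and Proposition~\ref{barrier}, we may also take $s=t_{j+1}$ and $f=r_-+(h_+-r_-)\one_{B_j^+}$. Then \eqref{hold}, \eqref{mix} and \eqref{lev} yield
\[
\vp_n\succeq r_-+(h_+-r_-)(\nu_j-2\eps)-2\delta\ \ge\ \psi(x_j,t_j)-7\eps\ \ge\ \psi-8\eps
\]
on $C_j'\times([t_{j+2},t_{j+J}]\cap[0,T])$. The upper bounds by $\psi+8\eps$ follow symmetrically.

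For $t\in I_j$, these bounds hold on every $C_i'$ except possibly $C_j'$ and $C_{j-1}'$. Thus they hold outside a set of measure less than $3\eps$, on which $|\vp_n-\psi|\le2$. Hence
\[
\limsup_{n\to\infty}\ \sup_{\gamma\in\G}\|\vp_n-\psi\|_{C^0([0,T];H)}\le8\eps|\Omega|^{1/2}+2(3\eps)^{1/2},
\]
which completes the proof for $r_-<r_+$.

If $r_-=r_+$, then $\vp_n=\psi$ by Proposition~\ref{barrier}. Only the first and third steps are then needed, without the conditions that involve $d_\pm,\delta,\tau_0$, and with $a:=0$ on $Q\setminus\OO$.
\end{proof}

\section{Approximate tracking and the optimal cost}

It remains to pass from the linear part $z$ to $w$. Lemma~\ref{latent} does not control the contribution of the latent heat to the temperature at the single time $T$. For this reason we switch off the source shortly before $T$.

\begin{theorem}\label{main}
Assume {\bf(A1)}--{\bf(A4)}, let $T>0$, and let $\omega\subset\Omega\subset\R^3$ be open and nonempty. Let $\psi\in\K$, $w_\Omega,w_\Omega'\in H$ and $w_Q,w_Q'\in L^2(Q)$. Then there is a sequence $(u_n)$ in $\Uo$, independent of $\gamma$, whose states satisfy \eqref{c1}--\eqref{c3} uniformly in $\gamma\in\G$. In particular, for every $\gamma\in\G$,
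\[
\overline{\big\{(\vp,\,w(T),\,\dt w(T)):\ u\in\Uo\big\}}=\K\times H\times H,
\]
where the closure is taken in $C^0([0,T];H)\times H\times H$.
\end{theorem}

\begin{proof}
The last assertion follows from the first one and Proposition~\ref{barrier}, since $\K$ is closed.

\step{First step}
By density, we may assume that $w_\Omega,w_\Omega'\in W$. We may also assume that $\psi\in C^0(\overline Q)$ is piecewise affine in time and equals, for $t$ near $T$, a fixed function $\psi_T\in W$ with $\max|\psi_T|<1$. To see this, interpolate $\psi$ on a fine time grid, repeating the last value. Then replace each nodal value $v$, except $\vp_0$, by $(1-\eps)e^{\eps\Delta}v+\eps|\Omega|^{-1}\int_\Omega\vp_0$.

Let $\sigma>0$ be so small that $\psi=\psi_T$ on $[T',T]$, where $T':=T-\sigma$. Let $(\widehat\vp,\widehat w)$ solve the state system on $[T',T]$ with $u=0$ and the initial values $(\psi_T,w_\Omega,w_\Omega')$. By \eqref{strong} and a translation in time,
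\begin{equation}\label{last}
\|\widehat\vp-\psi_T\|_{C^0([T',T];H)}+\|\widehat w(T)-w_\Omega\|+\|\dt\widehat w(T)-w_\Omega'\|\le C\sigma^{1/2},
\end{equation}
with $C$ independent of $\sigma$ and $\gamma$. Extend $\widehat\vp$ by $\psi$ to $[0,T']$, and put $\widehat R:=\LL(F_2(\widehat\vp))\in C^1([0,T];H)$. On $[0,T']$, this function does not depend on $\gamma$.

We apply Proposition~\ref{core} on $(0,T')$, with the targets $\psi$ and
\[
z_Q=w_Q-\widehat R,\quad z_Q'=w_Q'-\dt\widehat R,\quad z_\Omega=w_\Omega-\widehat R(T'),\quad z_\Omega'=w_\Omega'-\dt\widehat R(T'),
\]
and extend the sources $u_n$ by zero to $(0,T)$. On $[T',T]$, the function $\widehat z:=\widehat w-\widehat R$ solves $P\widehat z=0$ with the initial values $(z_\Omega,z_\Omega')$. Hence $z_n\to\widehat z$ in $C^1([T',T];H)$. With $e_n:=F_2(\vp_n)-F_2(\widehat\vp)$ and $R_n:=\LL e_n$, \eqref{split} becomes
\begin{equation}\label{dec}
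w_n=z_n+\widehat R+R_n\ \text{ on }[0,T],\qquad w_n-\widehat w=z_n-\widehat z+R_n\ \text{ on }[T',T].
\end{equation}
In the next two steps $\sigma$ is fixed, and all bounds and limits are uniform in $\gamma$.

\step{Second step}
On $(T',T)$, we test the difference of the equations \eqref{s1} for $\vp_n$ and $\widehat\vp$ by $\vp_n-\widehat\vp$. Using the monotonicity of $\partial F_1$, the boundedness of $\dt\widehat w$, \eqref{dec} and Lemma~\ref{latent}, we find for $t\in[T',T]$ that
\begin{align*}
\|(\vp_n-\widehat\vp)(t)\|^2&\le o(1)+C\int_{T'}^t\big(\|\vp_n-\widehat\vp\|^2+\|\dt(w_n-\widehat w)\|^2\big)\\
&\le o(1)+C\int_0^t\|\vp_n-\widehat\vp\|^2 .
\end{align*}
The part of the last integral over $(0,T')$ tends to zero. Gronwall's lemma gives $\vp_n\to\widehat\vp$ in $C^0([0,T];H)$, and then Lemma~\ref{latent} gives $R_n\to0$ in $H^1(0,T;H)$.

\step{Third step}
We show that $\dt R_n(T)\to0$ in $H$. By the second step, the right-hand side of \eqref{s1} for $\vp_n$ is bounded in $L^2(T',T;H)$. Testing by $\vp_n$ bounds $\vp_n$ in $L^2(T',T;V)$. We then test by $(t-T')\dt\vp_n$ and use $0\le F_1(\vp_n)\le2\ln2$. This bounds $(t-T')^{1/2}\dt\vp_n$, and hence $(t-T')^{1/2}\dt e_n$, in $L^2(T',T;H)$.

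The function $m_n:=\dt R_n+\kappa R_n$ tends to zero in $L^2(Q)$ and solves
\[
\dt m_n-\alpha\Delta m_n=\kappa\,\dt R_n-\dt e_n,\qquad\dn m_n=0 .
\]
Testing by $(t-T')m_n$ on $(T',T)$, we obtain
\[
\sigma\|m_n(T)\|^2\le\|m_n\|_{L^2(Q)}^2+C\|m_n\|_{L^2(Q)}\to0 .
\]
Since $R_n(T)\to0$ in $H$, the claim follows.

\medskip
By \eqref{dec}, we now have $w_n(T)\to\widehat w(T)$ and $\dt w_n(T)\to\dt\widehat w(T)$ in $H$. Also, $w_n\to w_Q$ and $\dt w_n\to w_Q'$ in measure on $Q_{T'}$, and $\vp_n\to\widehat\vp$ in $C^0([0,T];H)$. In view of \eqref{last} and $|Q\setminus Q_{T'}|=\sigma|\Omega|$, a diagonal sequence as $\sigma\searrow0$ has the asserted properties.
\end{proof}

For $k_3=k_5=0$, the theorem gives the limit of the optimal cost in the problem of \cite{CGSS} when the restrictions on the source are relaxed. Let $\Pi$ denote the pointwise projection onto $[r_-,r_+]$.

\begin{corollary}\label{value}
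Assume {\bf(A1)}--{\bf(A4)}, let the targets in \eqref{cost} be square integrable, and let $k_3=k_5=0$. Denote by $j(\gamma,M,\ell)$ the infimum of $\mathcal J$ over all $u\in L^\infty(Q)$ with $|u|\le M\one_\omega$. Then
\[
\lim_{M\to\infty,\ \ell\to0}j(\gamma,M,\ell)=\frac{k_1}2\|\vp_Q-\Pi\vp_Q\|_{L^2(Q)}^2+\frac{k_2}2\|\vp_\Omega-\Pi\vp_\Omega\|^2,
\]
uniformly in $\gamma\in\G$. In particular, the limit does not depend on $\omega$, $\alpha$, $\beta$ or $\gamma$.
\end{corollary}

\begin{proof}
Let $j_*$ be the right-hand side. Proposition~\ref{barrier} gives $j\ge j_*$. There are curves $\psi\in\K$ with $\psi(T)=\Pi\vp_\Omega$ that are arbitrarily close to $\Pi\vp_Q$ in $L^2(Q)$. Hence, for $\eps>0$, Theorem~\ref{main} provides a single $u\in\Uo$ with $\mathcal J\le j_*+\eps+\ell\|u\|_{L^2(Q)}^2$ for all $\gamma\in\G$. This source is admissible as soon as $M\ge\|u\|_{L^\infty(Q)}$.
\end{proof}

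\begin{remark}
(i) Let $F_2(r)=k(1-r^2)$. Then $\G=[0,1]$. The interval $[r_-,r_+]$ is $[-1,1]$ if $\vp_0$ changes sign. It is $[0,1]$ or $[-1,0]$ if $\vp_0\not\equiv0$ is nonnegative or nonpositive, respectively, and it is $\{0\}$ if $\vp_0\equiv0$. For a constant nonzero latent heat it is always $[-1,1]$.

\smallskip\noindent
(ii) The last condition in {\bf(A2)} cannot be dropped. Let $\gamma=0$, let $F_2$ be constant on an interval, and let $\vp_0$ be nonconstant with values in that interval. The proof of Proposition~\ref{barrier} shows that $\min\vp_0\le\vp\le\max\vp_0$. Therefore $\vp(t)=e^{t\Delta}\vp_0$ for every source.

\smallskip\noindent
(iii) If $\Omega\setminus\overline\omega\ne\emptyset$, neither convergence in \eqref{c3} can be improved to convergence in $L^1_{\rm loc}(Q)$ for all targets. Otherwise \eqref{s2} would pass to the limit and force $Pw_Q=-\dt F_2(\psi)$, or $Pw_Q'=-\partial_{tt}F_2(\psi)$, outside $\overline\omega$.

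\smallskip\noindent
(iv) The proof gives no estimate for the size of the sources. It does not keep the temperature positive on the exceptional sets, so Theorem~\ref{main} concerns \eqref{s1}--\eqref{s4} and not the thermodynamically consistent model from which this system is obtained in \cite{CSS}. We also used that curves in $\R^3$ have zero capacity, and we do not know whether the theorem holds in two dimensions.
\end{remark}

\end{document}
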